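# The critical Hessian eigenvalue for real-time varying convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete-time Zhang dynamics tracks a time-varying minimizer with a residual error of order $\tau^2$, where $\tau$ is the sampling gap, provided that the Hessian matrix is invertible. This study determines how close to singular the Hessian may be, and what is attainable beyond that point. We consider convex objectives with bounded minimizers, a bounded $(q+1)$th derivative in space, and $p$ bounded time derivatives of the Hessian and of the gradient at the origin, where $p,q\ge2$. Methods may evaluate present and past samples, and the worst case is taken over all dimensions. For every lower bound $\mu\in[0,1]$ on the Hessian eigenvalues, we find the number of evaluations per sample needed for a given residual error, up to constant factors and an additive $O(\log\log(1/\tau))$ term. With a sufficiently large constant number of evaluations per sample, the optimal order jumps at a critical eigenvalue. For $p=q=2$ and $\mu=\tau^\sigma$, the order is $2$ if $\sigma<1/2$, is $(28-2\sigma)/27$ if $1/2<\sigma\le28/29$, and is $28/29$ for all smaller $\mu$, including $\mu=0$. Below the critical eigenvalue, the order is less than $2$ for every $p$ and $q$. The upper bounds are deterministic, and the lower bounds hold for randomized methods.

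**Keywords** Time-varying optimization · Zhang dynamics · Singular Hessian · Sampling gap · Oracle complexity

## 1 Introduction

In real-time varying nonlinear optimization (RTVNO), an objective $f(x,t)$ is sampled with gap $\tau$, and the minimizer of each sample must be computed before that sample arrives. Accuracy is measured by the maximum steady-state residual error (MSSRE), the upper limit of the gradient norms at the computed points. Jin and Zhang [1] showed that a discrete-time Zhang dynamics (DTZD) model has an MSSRE of $O(\tau^2)$, compared with $O(\tau)$ for the Newton-Raphson iteration. Their models invert the Hessian, and they left the case of a singular Hessian as an open problem.

Later work has raised the order under strong convexity. Prediction-correction methods attain second order [2], and extrapolating past objectives [3] or past solutions [4] gives higher orders under suitable smoothness assumptions. The constants in these results deteriorate as the smallest Hessian eigenvalue $\mu$ tends to zero. Without strong convexity, a time-averaged residual error of $O(\sqrt\tau)$ is proved in [4], and function-value bounds for proximal gradient methods are given in [5]. Computational budgets for first-order tracking are studied in [6], and lower bounds for first-order methods in [7]. To our knowledge, this literature does not determine how small $\mu$ can be before high-order accuracy is lost by every method.

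The question concerns computation. With unlimited work per sample, one can extrapolate the objective, regularize it and minimize it, whatever the Hessian is. A real-time method has only a limited number $B$ of evaluations per sample. In this study we determine the trade-off among $\tau$, $\mu$, $B$ and the MSSRE for the convex class defined in Section 2. Its parameters $p\ge2$ and $q\ge2$ measure smoothness in time and in space. Past samples may be re-evaluated, and all bounds are worst-case over the dimension. For a sufficiently large constant $B$, the main consequences are as follows.

1) There is a critical eigenvalue $\tau^{\sigma_c}$, with $\sigma_c=2p(q-1)/(pq+p+q)$. If $\mu$ exceeds it by any fixed power of $1/\tau$, the optimal MSSRE is of order $\tau^p$.
2) Below the critical eigenvalue, the optimal order drops discontinuously to a value less than $2$, which we compute exactly.
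3) When singular Hessians are allowed, the optimal MSSRE is of order $\tau^{\theta_0}$, where
$$\frac1{\theta_0}=\frac12+\frac1{2p}+\frac2{3q+1}.$$
Thus no finite amount of smoothness restores the $O(\tau^2)$ pattern.

Several ingredients come from earlier work. The static exponent $2/(3q+1)$ is established in [8–11], with randomized lower bounds in [12, 13], and we use the solver of [10] as a subroutine. Extrapolation of the objective appears in [3]. Approximation of parametric solution paths by $O(\varepsilon^{-1/2})$ pieces appears in [14, 15]; see [16] for second-order path methods. Prescribing the residual error as a function of time is the design principle of Zhang dynamics. Our lower bound uses smoothed maxima of affine functions [12, 17, 18] and random hidden directions [19]. It places many such static problems along a fast solution path, so that they can be solved neither in advance nor simultaneously.

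Five sections follow. Section 2 formulates the problem and prepares a static solver. Section 3 presents the discrete-time models. Section 4 proves the upper and lower bounds and combines them in Theorems 4 and 5. Section 5 works out particular cases, and Section 6 concludes.

## 2 Problem formulation and static solutions

This section defines the objectives, the admissible methods and the quantities in which the results are expressed. Norms are Euclidean or the induced operator norms. Integers $p,q\ge2$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $q$ and may change from line to line. Throughout, $\tau\le\tau_0(p,q)$ is sufficiently small.

### 2.1 Problem formulation

The problem is to minimize $f(x,t)$ over $x\in\mathbb R^n$ at the instants $t_k=k\tau$. Write $g=\nabla_xf$ and $H=\nabla_x^2f$. For $\mu\in[0,1]$, let $\mathcal F_\mu$ consist of the functions $f:\mathbb R^n\times[0,\infty)\to\mathbb R$, with $n$ arbitrary, that satisfy the following conditions. All derivatives involved are assumed continuous.

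- **(A1)** $H(x,t)\succeq\mu I$, and each $f(\cdot,t)$ has a minimizer in the unit ball.
- **(A2)** $\|D_x^{q+1}f(x,t)\|\le1$.
- **(A3)** $\|\partial_t^jg(0,t)\|\le1$ and $\|\partial_t^jH(x,t)\|\le1$ for $1\le j\le p$.

Other finite bounds reduce to these by rescaling $x$, $f$ and $t$. Condition (A3) implies $\|\partial_t^jg(x,t)\|\le1+\|x\|$. For $\mu=0$, the Hessian may have any rank, and its rank may change.

An *evaluation* at $(x,t_j)$ returns $f$ and its $x$-derivatives up to order $q$. A *method with budget $B\ge1$* knows $p,q,\tau$ and $\mu$. During $[t_k,t_{k+1})$ it makes at most $B$ adaptively chosen evaluations, at arbitrary points $x$ and at instants $t_j$ with $j\le k$. It then outputs $x_{k+1}$. Only evaluations are counted. For example, the DTZD model of [1] with unit step-size,
$$x_{k+1}=x_k-H^{-1}(x_k,t_k)\big(2g(x_k,t_k)-g(x_k,t_{k-1})\big),$$
has budget $2$. The optimal MSSRE is
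$$\mathcal E(\tau,\mu,B)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_\mu}\ \mathbb E\,\limsup_{k\to\infty}\|g(x_k,t_k)\|,$$
where the expectation is over any randomness of the method.

### 2.2 Scales of the problem

Put $\alpha=2/(3q+1)$, so that $4/7\le q\alpha<2/3$. For a target error $\varepsilon\in[\tau^p,1]$, define
$$m=\max\{\mu,\varepsilon\},\quad r=\frac\varepsilon m,\quad \delta=\varepsilon^{1/p},\quad N=\Big(\frac{r^q}{\varepsilon}\Big)^{\alpha},\quad \Delta=\sqrt{\delta\varepsilon r}=r\sqrt{m\delta}. \tag{1}$$

These quantities have an informal reading. A residual error $\varepsilon$ locates a regularized minimizer within distance $r$, and a static solve from that distance costs about $N$ evaluations. The objective can be predicted over a time $\delta$. During such a period, the minimizer can move by $r$ once in every time $\Delta$.

The corresponding numbers of evaluations per sample are
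$$\Omega(\varepsilon)=N\min\{1,\tau/\Delta\},\qquad B^*(\varepsilon)=\max_{\varepsilon\le\varepsilon'\le1}\Omega(\varepsilon'). \tag{2}$$
As $\varepsilon$ runs from $\tau^p$ to $1$, the quantity $\Delta$ increases from at most $\tau$ to $1$. Let $\varepsilon^\circ$ be the value of $\varepsilon$ at which $\Delta=\tau$.

### 2.3 Static solver

We use the following result of Kovalev and Gasnikov [10, Theorem 5]. Let $\psi$ be convex with an $L$-Lipschitz $q$th derivative, and let a point within a known distance $R$ of a minimizer be given. For any $\Gamma>0$, a deterministic method finds $x$ with $\psi(x)-\min\psi\le\Gamma$ in at most
$$C\big(1+(LR^{q+1}/\Gamma)^\alpha\big) \tag{3}$$
evaluations. Below, $L\ge1$ is always a constant depending only on $p$ and $q$.

**Lemma 1** *Let $\psi$ be $\lambda$-strongly convex with $\|D^{q+1}\psi\|\le L$, and let $x_0$ be within a known distance $R$ of its minimizer.*

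1) *One evaluation yields a point $x$ with $\|\nabla\psi(x)\|\le LR^q$.*
2) *For any $\zeta>0$, a point with $\|\nabla\psi(x)\|\le\zeta$ is found in at most*
$$C\big(1+(R^{q-1}/\lambda)^\alpha+\log_+(R^q/\zeta)\big) \tag{4}$$
*evaluations. If $\zeta\le\lambda R$, this is at most $C(1+(R^q/\zeta)^\alpha)$.*

*Proof* On the ball of radius $R$ about $x_0$, the Taylor polynomial of $\nabla\psi$ of degree $q-1$ has error at most $LR^q/q!$. Minimize the norm of this polynomial over the ball. Comparison with the minimizer of $\psi$ gives $\|\nabla\psi(x)\|\le2LR^q/q!\le LR^q$. We call this a *Taylor step*.

Next put $R_i=2^{-i}R$. By (3) with $\Gamma=\lambda R_i^2/8$, the distance bound $R_i$ is halved in $C(1+(R_i^{q-1}/\lambda)^\alpha)$ evaluations. Repeat until $LR_i^q\le\zeta$, and then take a Taylor step. Since $q\ge2$, the costs sum to (4). The last assertion follows from $R^{q-1}/\lambda\le R^q/\zeta$. □

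## 3 Discrete-time solutions

Three models are presented in this section. None of them inverts the Hessian of $f$, and together they keep at most $2p$ samples of the objective.

### 3.1 Extrapolated objective

Let $T$ be a sampling instant, and let $d\le\delta$ be a multiple of $\tau$. With $\ell_i$ denoting the Lagrange polynomials for the nodes $T-id$, define
$$\phi(x,t)=\sum_{i=0}^{p-1}\ell_i(t)f(x,T-id)+A\varepsilon\|x\|^2,\qquad T\le t\le T+2d. \tag{5}$$
From time $T$ on, an evaluation of $\phi$ costs $p$ evaluations of $f$.

We have $|\ell_i^{(j)}|\le Cd^{-j}$, and interpolation reproduces polynomials of degree $p-1$. By Taylor's theorem, the $j$th derivative of the interpolation error of a function $u(t)$ is therefore at most $Cd^{p-j}\sup\|u^{(p)}\|$ for $j\le p$. Apply this to $g$ and $H$, and take $A=A(p)$ large enough. Then
$$\begin{gathered}\|\nabla\phi-g\|\le C\varepsilon(1+\|x\|),\qquad \nabla^2\phi\succeq mI,\qquad\|D_x^{q+1}\phi\|\le L,\\ \|\partial_t\nabla\phi\|+\|\partial_t^2\nabla\phi\|\le C(1+\|x\|).\end{gathered}\tag{6}$$
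If $x^*(t)$ is a minimizer of $f(\cdot,t)$ in the unit ball, strong convexity gives
$$\|x-x^*(t)\|\le\big(\|\nabla\phi(x,t)\|+C\varepsilon\big)/m. \tag{7}$$
In particular, $\|\nabla\phi(x,t)\|=O(\varepsilon)$ implies $\|x\|=O(1)$ and $\|g(x,t)\|=O(\varepsilon)$.

### 3.2 Window model

Let $M$ be the largest power of two with $d=M\tau\le\delta$. Let $T\ge(p-1)d$ run through the multiples of $d$. During $[T,T+d)$, the *window model* computes a point $x_t$ for every sampling instant $t\in[T+d,T+2d]$. These points are its outputs on $(T+d,T+2d]$.

For each computed point, put
$$e_t=\nabla\phi(x_t,t),\qquad\psi_t(x)=\phi(x,t)-\langle e_t,x\rangle,$$
so that $x_t$ minimizes $\psi_t$ exactly. For two such instants, define
$$G(a,b)=\psi_a(x_b)-\psi_a(x_a)+\psi_b(x_a)-\psi_b(x_b)\ge0.$$
Finally, put $K=\delta/\Delta$, $j_0=\log_2K$ and $\iota_j=2^{-|j-j_0|/20}$.

The points at the two ends of the window are computed from the origin by Lemma 1, with $\|e_t\|\le\varepsilon$. The window is then bisected at levels $j=0,\dots,\log_2M-1$. Consider an interval $[a,b]$ of length $2^{-j}d$ with midpoint $t$, and set
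$$\bar x=\frac{x_a+x_b}2,\qquad \psi(x)=\phi(x,t)-\Big\langle\frac{e_a+e_b}2,x\Big\rangle,\qquad \hat G=G(a,b)+C_1(b-a)^2.$$
The constant $C_1>0$ is fixed in the proof of Theorem 1. The point $x_t$ is obtained by applying Lemma 1, starting at $\bar x$, with
$$\Theta(x)=\psi(x)+\frac\lambda2\|x-\bar x\|^2,\quad \lambda=\frac{\iota_j^2\varepsilon^2}{\hat G},\quad R=\sqrt{\frac{2\hat G}{\lambda+m}},\quad \zeta=\iota_j^2\varepsilon. \tag{8}$$
Here $\Theta$ is the function minimized, and it is $(\lambda+m)$-strongly convex. Thus the residual error at the midpoint is steered towards the average of the neighbouring residual errors.

### 3.3 Cold-start and polishing models

Both remaining models use (5) with $T=t_k$, $d=\tau$ and $t=t_{k+1}$.

The *cold-start model* applies Lemma 1 from the origin with $\zeta=\varepsilon$.

The *polishing model* starts from the output of one of the other two models. It forms (5) with $\tau^p$ in place of $\varepsilon$, and reduces the gradient of this function to $\tau^p$ by Lemma 1 followed by Taylor steps.

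## 4 Theoretical analyses and results

We analyze the models first, then prove the lower bound, and finally combine the two.

**Theorem 1** *Let $f\in\mathcal F_\mu$ and $\varepsilon\in[\tau^p,1]$. The window model can be run with budget $C(1+N\tau/\Delta)$, and it satisfies $\|g(x_k,t_k)\|\le C\varepsilon$ whenever $t_k>p\delta$.*

*Proof* The proof has three parts.

1) *Residual errors.* We show by induction that all points available before level $j$ satisfy
$$\|e_t\|\le\varepsilon\Big(1+4\sum_{i<j}\iota_i\Big)\le241\varepsilon. \tag{9}$$
Given (9), inequality (7) places these points and the minimizer of $\psi$ in a ball about the origin whose radius is a fixed constant.

Write $\psi=(\psi_a+\psi_b)/2+\omega$, where $\omega=\phi(\cdot,t)-(\phi(\cdot,a)+\phi(\cdot,b))/2$. By (6), the oscillation of $\omega$ on that ball is at most $C_1(b-a)^2$ for a constant $C_1$. This defines $C_1$. Convexity gives
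$$\psi_a(\bar x)-\min\psi_a\le\tfrac12\big(\psi_a(x_b)-\psi_a(x_a)\big),$$
and likewise for $\psi_b$. Hence
$$\psi(\bar x)-\min\psi\le G(a,b)/4+C_1(b-a)^2\le\hat G.$$
It follows that $\Theta(\bar x)-\min\Theta\le\hat G$, so $R$ in (8) is a valid distance bound.

Let $\xi=\nabla\psi(x_t)=\nabla\Theta(x_t)-\lambda(x_t-\bar x)$. Since $\|x_t-\bar x\|\le R+\zeta/(\lambda+m)$, we obtain
$$\|\xi\|\le2\zeta+\lambda R\le4\iota_j\varepsilon,\qquad \langle\xi,x_t-\bar x\rangle\le\frac{\zeta^2}{4\lambda}=\frac{\iota_j^2\hat G}4. \tag{10}$$
As $e_t=(e_a+e_b)/2+\xi$, the induction is complete. By (6) and (7), the residual errors for $f$ are at most $C\varepsilon$.

2) *Decay of $G$.* Substituting $\psi_t=(\psi_a+\psi_b)/2+\omega-\langle\xi,\cdot\rangle$ into the definition of $G$ gives
$$G(a,t)+G(t,b)=\tfrac12G(a,b)+2\langle\xi,x_t-\bar x\rangle+\omega(x_a)+\omega(x_b)-2\omega(x_t).$$
Let $V_j$ be $2^j$ times the sum of $G$ over the intervals of level $j$. By (10),
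$$V_{j+1}\le(1+\iota_j^2)V_j+C\delta^2.$$
At level $0$, the gradient of $\psi_b-\psi_a$ is $O(\delta+\varepsilon)$ on the fixed ball, so $V_0\le C\delta$. Therefore $V_j\le C(\delta+j\delta^2)$.

Since $\varepsilon\le r\le1$ and $p\ge2$, the number $K=\sqrt{\delta/(\varepsilon r)}$ satisfies
$$r^{-3/4}\le K\le1/\varepsilon. \tag{11}$$
In particular, $j_0\delta\le C$. Put $i=j-j_0$ and $\Gamma=\hat G/(\varepsilon r)$. The mean of $\Gamma$ over level $j$ is then at most $C(1+|i|)4^{-i}$.

3) *Cost.* From (8) we have $\zeta\le(\lambda+m)R$ and
$$R\le\sqrt2\,r\,\iota_j^{-1}\min\{\Gamma,\sqrt\Gamma\}.$$
By Lemma 1 and $(q+2)\alpha\le2$, one midpoint costs at most
$$C+CN\iota_j^{-2}\min\{\Gamma,\sqrt\Gamma\}^{q\alpha}$$
evaluations, including those needed for $G$ and $e_t$. This bound is increasing and concave in $\Gamma$. By Jensen's inequality, level $j$ costs at most
$$C2^j+CKN(1+|i|)\,2^{|i|/10}\,2^i\min\{4^{-i},2^{-i}\}^{q\alpha}.$$
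Because $4/7\le q\alpha<2/3$, we have $2^i\min\{4^{-i},2^{-i}\}^{q\alpha}\le2^{-|i|/7}$. All levels together therefore cost $C(M+KN)$.

The two endpoints cost $C\varepsilon^{-\alpha}=CNr^{-q\alpha}\le CKN$ by (11). Spreading the work over $M>\delta/(2\tau)$ sampling intervals gives the stated budget. □

**Theorem 2** *Let $f\in\mathcal F_\mu$ and $\varepsilon\in[\tau^p,1]$.*

1) *The cold-start model has budget $C\varepsilon^{-\alpha}$ and residual error at most $C\varepsilon$ for all large $k$.*
2) *Suppose $\varepsilon\le\mu$. Polishing the window model or the cold-start model gives an MSSRE of at most $C\tau^p$, with an additional budget of $C(N+\log\log(1/\tau))$. If $N\le\tau^{\nu}$ for a fixed $\nu>0$, the additional budget is bounded in terms of $p,q,\nu$.*

*Proof* Part 1 follows from (6), (7) and Lemma 1 with $R=C$ and $\lambda=\zeta=\varepsilon$.

For part 2, the starting point is within $C\varepsilon/\mu=Cr$ of $x^*(t_{k+1})$. By (7), so is the minimizer of the function being polished. That function is $\mu$-strongly convex. Put
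$$U=(\mu^q/L)^{1/(q-1)}\le1,\qquad\zeta_0=\min\{\varepsilon,U/2\}.$$
Both $r^q/\varepsilon$ and $r^q/U$ are constant multiples of positive powers of $N=(r^{q-1}/\mu)^\alpha$. By (4), the gradient bound $\zeta_0$ is reached in $C(1+N)$ evaluations.

A gradient bound $\zeta$ gives the distance bound $\zeta/\mu$. A Taylor step then replaces $\zeta/U$ by $(\zeta/U)^q$. Thus $C\log\log(1/\tau)$ steps reach $\tau^p$. Moreover,
$$\zeta_0/U\le\min\{1/2,\ CN^{1/(\alpha(q-1))}\},$$
so a bounded number of steps suffices when $N\le\tau^\nu$. Inequalities (6) and (7) transfer the bound to $g$. □

The lower bound needs two lemmas. The first gives a smooth convex function whose minimizer moves very quickly under a small tilt. From now on, $\chi$ denotes a fixed smooth radial cutoff with values in $[0,1]$, used in any dimension. It satisfies $\chi(z)=1$ for $\|z\|\le1/2$ and $\chi(z)=0$ for $\|z\|\ge1$.

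**Lemma 2** *There is a constant $c_0\in(0,1/3]$ with the following property. For $0<m\le\delta\le c$, there is a smooth $3m$-strongly convex function $h$ of finitely many variables $z=(s,w)$, with $s\in\mathbb R$, such that $\|D^kh\|\le1/2$ for $2\le k\le q+1$. The minimizer $z[\beta]$ of $h(z)-\beta s$ satisfies $\|z[\beta]\|\le1/8$ for $|\beta|\le c_0$, and*
$$\|z[\beta]-z[\beta']\|\ge c\min\Big\{1,\frac{|\beta-\beta'|}{\sqrt{m\delta}}\Big\}\qquad\text{for }\beta,\beta'\in[\delta/10,\delta/5]. \tag{12}$$

*Proof* Put $\eta=\sqrt{m/\delta}\le1$, index $w$ by $i=-1,\dots,\lfloor1/\eta\rfloor$, and let
$$Q(z)=\sum_i(s-i\eta)^2w_i^2.$$
Since $|i\eta|\le1$, the derivatives of $Q$ on the unit ball are bounded independently of the dimension. Completing squares gives
$$D^2Q(z)[(\dot s,\dot w)]^2\ge-6\|w\|^2\dot s^2.$$

Take a smooth convex function $\Sigma$ that vanishes on $[0,1/8]$, has $\Sigma''>0$ on $(1/8,1)$, and is affine beyond $1$. Set
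$$\tilde Q(z)=\chi(2z)Q(z)+A'\Sigma(\|z\|).$$
For a large absolute constant $A'$, the Hessian of $\tilde Q$ is positive semidefinite where $\|z\|\ge1/4$. Hence $D^2\tilde Q[(\dot s,\dot w)]^2\ge-\dot s^2/2$ everywhere. Also $\tilde Q=Q$ where $\|z\|\le1/8$.

Fix a smooth, even, convex function $\Xi$ that vanishes on $[-1/16,1/16]$, has derivatives of orders $1,\dots,q+1$ bounded by $1/3$, and satisfies $c_0:=\Xi'(1/12)>0$. Define
$$h(z)=2\delta s^2+\Xi(s)+2m\|w\|^2-\frac m8\sum_iw_i+2\delta\tilde Q(z).$$
The convexity and derivative bounds follow from the preceding estimates.

For $|s|\le1/12$, put $u_i=s/\eta-i$ and
$$w_i(s)=\frac1{32(1+u_i^2)}.$$
As $\sum_i(1+u_i^2)^{-1}<5$, the point $(s,w(s))$ has norm less than $1/8$. At this point, $\nabla_wh=0$ and
$$\partial_sh=4\delta s+\Xi'(s)+\frac{\delta\eta}{256}\sum_i\frac{u_i}{(1+u_i^2)^2}.$$
The function $u/(1+u^2)^2$ and its derivative are bounded in absolute value by $(1+u^2)^{-1}$. The last term is therefore at most $\delta/50$ in absolute value and is $\delta$-Lipschitz in $s$.

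By the intermediate value theorem, $z[\beta]=(s,w(s))$ for some $|s|\le1/12$ whenever $|\beta|\le c_0$. For $\beta,\beta'\in[\delta/10,\delta/5]$, the corresponding values $s,s'$ lie in $[0,1/16]$, and $|s-s'|\ge|\beta-\beta'|/(5\delta)$.

Suppose $s<s'$, and choose $i$ with $s/\eta-i\in[1,2)$. Then $w_i(s)-w_i(s')\ge c\min\{1,(s'-s)/\eta\}$, which proves (12). □

**Lemma 3** *Let $Y_1,\dots,Y_l$ be independent, with density $\pi(y)$ proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. For $\gamma>0$, define*
$$S(Z)=\mathbb E\max\{0,\ Z_1+\gamma Y_1,\dots,Z_l+\gamma Y_l\}.$$
*Then $S$ is smooth and convex, and its partial derivatives are nonnegative with sum at most $1$. For every $k\ge1$, we have $\|D^kS\|\le C_k\gamma^{1-k}$, with $C_k$ independent of $l$.*

*Proof* Only the last assertion needs proof. Fix a unit vector $v$. Let one directional derivative act on the maximum, which is $1$-Lipschitz, and let the others act on the product density. This gives $|D^kS[v]^k|\le\gamma^{1-k}\mathbb E|P|$, where
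$$P=\sum_{|\nu|=k-1}\frac{(k-1)!}{\nu!}\,v^\nu\prod_j\frac{\pi^{(\nu_j)}(Y_j)}{\pi(Y_j)}.$$
Each factor with $\nu_j\ge1$ has mean zero and finite variance. Terms whose multi-indices have different supports are therefore orthogonal. The number of terms with a given support is bounded in terms of $k$. Hence $\mathbb EP^2\le C_k\sum_\nu v^{2\nu}\le C_k$, and polarization completes the proof. □

**Theorem 3** *Consider any method with budget $B$, possibly randomized, even one whose evaluations return all partial derivatives in $x$ and $t$.*

1) *There is $f\in\mathcal F_\mu$ on which its MSSRE is almost surely at least $c\tau^p$.*
2) *If $\varepsilon\in[\tau^p,1]$ and $B\le c\,\Omega(\varepsilon)$, there is $f\in\mathcal F_\mu$ on which its MSSRE is almost surely at least $c\varepsilon$.*

*Proof* In both parts we construct a random objective with infinitely many rounds. In each round, the method fails with conditional probability at least $1/2$, given its own randomness and the earlier rounds. By the conditional Borel–Cantelli lemma, it fails infinitely often almost surely. Fubini's theorem then gives one fixed objective with the same property.

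For part 1, take $n=1$, independent uniform signs $\varsigma_k$, and
$$f(x,t)=\frac{x^2}2-c\tau^px\sum_k\varsigma_k\chi\big(2(t-t_k)/\tau\big).$$
This function lies in $\mathcal F_\mu$ for small $c$. The output $x_k$ is independent of $\varsigma_k$, so $|g(x_k,t_k)|\ge c\tau^p$ with conditional probability at least $1/2$.

For part 2, part 1 allows us to assume $\delta\ge20\tau$. The hypothesis makes $N$ as large as we wish. From $N\ge1$ we get $r\ge r^{q-1}\ge m$, so $\varepsilon\ge m^2$ and $m\le\delta$. From $1\le N\tau/\Delta\le\tau\varepsilon^{-2}$, we see that $\delta$ is small. Thus Lemma 2 applies.

The rounds are centred at $t=2\pi,4\pi,\dots$. We describe one round, measuring $t\in[-\pi,\pi]$ from its centre. Small constants $c_1,\kappa,c_2$ are chosen below, in this order.

1) *Separated minimizers.* Let $I$ be the set of $t\in[0,1]$ with $c_0\sin t\in[\delta/10,\delta/5]$. This interval lies in $[0,\delta/c_0]$ and has length at least $\delta/10$. It contains sampling instants $T_1,\dots,T_{K'}$ that are at least $\Delta$ apart, where
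$$K'\ge c\,\delta/\max\{\tau,\Delta\}. \tag{13}$$
By (1) and (12), the points $z_i=z[c_0\sin T_i]$ are at least $3\rho$ apart, where $\rho=c_1r$ and $c_1$ is small.

2) *The objective.* Put
$$J=\lfloor c_2N\rfloor\ge1,\qquad\gamma=\frac{\kappa\rho}{8J^{3/2}},\qquad a=12\kappa m\rho\sqrt J,$$
so that $aJ\gamma=\frac32m\kappa^2\rho^2$. The variable is $x=(z,y)$, with $y\in\mathbb R^{n'}$ and $n'$ large. Independently in each round, draw a uniformly random orthonormal family
$$u,\quad v_{ij}\qquad(1\le i\le K',\ 1\le j\le J)$$
in $\mathbb R^{n'}$. Let $X_i=(z_i,2\rho u)$. The closed balls of radius $\rho$ about the points $X_i$ are disjoint. With $S$ as in Lemma 3, define
$$Z_{ij}(x)=8J\gamma\,\chi\Big(\frac{x-X_i}\rho\Big)-4j\gamma-\langle v_{ij},y\rangle,\qquad \Phi(x)=a\,\chi\Big(\frac y{\sqrt J}\Big)S(Z(x)),$$
$$f_0(x,t)=h(z)-c_0s\sin t+\frac32m\|y\|^2-6m\rho\,\chi\Big(\frac{c_0t}{2\delta}\Big)\langle u,y\rangle,$$
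$$f(x,t)=f_0(x,t)+\chi(t/2)\,\Phi(x).$$
The random terms vanish for $|t|\ge2$, so consecutive rounds join smoothly. They are omitted before the first round.

3) *Membership in $\mathcal F_\mu$.* Since the balls are disjoint, $\|DZ\|\le C$ and $\|D^kZ\|\le C\kappa\rho^{1-k}\le C\gamma^{1-k}$ for $2\le k\le q+1$. Also $0\le S(Z)\le2\sqrt J$ where $\|y\|\le\sqrt J$. Lemma 3, the chain rule and the product rule give, for $1\le k\le q+1$,
$$\|D^k\Phi\|\le Ca\gamma^{-q}\le Cm(\kappa\rho)^{1-q}J^{1/\alpha}\le C(\kappa c_1)^{1-q}c_2^{1/\alpha}. \tag{14}$$
The convexity of $S$ and the bound on the sum of its partial derivatives give
$$\nabla^2\Phi\succeq-Ca\big(J\gamma\rho^{-2}+J^{-1/2}\big)I\succeq-C\kappa mI.$$
Choose $\kappa\le1/3$ so that the right-hand side is at least $-mI$. Since $f_0$ is $3m$-strongly convex, $f$ is $m$-strongly convex, and $m\ge\mu$.

The first $p$ time derivatives of the coefficient of $\langle u,y\rangle$ are at most $Cm\rho\delta^{-p}=Cc_1$. With $c_1$ and then $c_2$ small, (14) yields
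$$\|\partial_t^jD_x^kf\|\le1\qquad(0\le j\le p,\ 1\le k\le q+1,\ (j,k)\ne(0,1)). \tag{15}$$

The minimizer $X$ of $f_0(\cdot,t)$ has norm at most $1/8+2\rho$. Its $y$-component is parallel to $u$, so $\Phi(X)\le8aJ\gamma=12m\kappa^2\rho^2$. As $\Phi\ge0$, the minimizer of $f(\cdot,t)$ lies within $3\kappa\rho$ of $X$, and hence in the unit ball. Thus $f\in\mathcal F_\mu$.

4) *A condition for failure.* Suppose that $x=(z,y)$ satisfies
$$\|y\|>\sqrt J\quad\text{or}\quad|\langle v_{iJ},y\rangle|<\gamma. \tag{16}$$
We claim that $\|g(x,T_i)\|\ge\kappa c_1\varepsilon$. The function $f_0(\cdot,T_i)$ attains its minimum, say $F$, at $X_i$.

If $\|x-X_i\|>\rho/2$, then $f(x,T_i)\ge F+3m\rho^2/8$. Otherwise $\|y\|\le3\rho\le1/2$, and (16) gives $S(Z(x))\ge(4J-2)\gamma\ge2J\gamma$. In both cases,
$$f(x,T_i)\ge F+3m\kappa^2\rho^2.$$

The point $x'=X_i+(0,\,8J\gamma\sum_jv_{ij})$ is at distance $\kappa\rho$ from $X_i$. Every component of $Z(x')$ is at most $-4\gamma$. Hence $\Phi(x')=0$ and $f(x',T_i)=F+\frac32m\kappa^2\rho^2$. By strong convexity,
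$$\|g(x,T_i)\|^2\ge2m\big(f(x,T_i)-f(x',T_i)\big)\ge3(\kappa m\rho)^2.$$
Since $m\rho=c_1\varepsilon$, the claim follows.

5) *What the method can learn.* Fix the randomness of the method and the earlier rounds. Up to the end of $I$, consider a simulated run with the following rules.

- Until time $-2\delta/c_0$, evaluations are answered with the random terms of this round omitted.
- After that time, $u$ is revealed.
- From then on, if an evaluation point lies in the closed ball about $X_i$, the first unrevealed vector among $v_{i1},\dots,v_{iJ}$, if there is one, is revealed. Every evaluation is answered using only the revealed pieces in the maximum defining $S$.

Each evaluation point and each output depends only on previously revealed vectors. Given these, each unrevealed vector $v$, including $u$ in the first stage, is uniform on the unit sphere of their orthogonal complement. For a point with $\|y\|\le\sqrt J$, Chebyshev's inequality gives
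$$\Pr\{|\langle v,y\rangle|\ge\gamma\}\le\frac J{\gamma^2(n'-K'J)}.$$
There are at most $C(B+1)(K'J+1)/\tau$ pairs of a point and a vector. For sufficiently large $n'$, none of these events occurs, with probability at least $1/2$. Assume this from now on.

The simulated answers are then the true answers. If $\|y\|>\sqrt J$, the function $\Phi$ vanishes near $x$. For the other points, there are three observations.

- Before $u$ is revealed, $|\langle u,y\rangle|<\gamma\le\rho$, so $x$ lies outside every ball. The coefficient of $\langle u,y\rangle$ and all its derivatives vanish at the accessible instants.
- If $x$ is outside the $i$th ball, every unrevealed piece with index $i$ satisfies $Z_{ij}+\gamma Y_{ij}<-2\gamma$. It does not affect the maximum.
- If $x$ is in the $i$th ball, the newly revealed piece strictly exceeds all later pieces with index $i$, for every value of the noise. Their offsets differ by at least $4\gamma$, their inner products by less than $2\gamma$, and their noise terms by at most $2\gamma$.

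These comparisons persist in a neighbourhood of $x$, so all derivatives agree as well. By induction, the simulated and actual runs coincide.

Between the revealing of $u$ and the end of $I$, the method makes at most $CB\delta/\tau$ evaluations. Each reveals at most one vector. On the other hand, (2) and (13) give
$$K'J\ge c\,\Omega(\varepsilon)\,\delta/\tau.$$
If $B/\Omega(\varepsilon)$ is sufficiently small, some $v_{iJ}$ therefore remains unrevealed. The output for $T_i$ satisfies (16), so its residual error is at least $\kappa c_1\varepsilon$. □

**Remark 1** The dimension used in this proof is polynomial in $1/\tau$. By (15), the hard objectives also have bounded Hessians and bounded mixed derivatives of all the intermediate orders. Adding these bounds to (A1)–(A3) would not change any of the results.

**Theorem 4** *Let $\mu\in[0,1]$ and $\varepsilon\in[\tau^p,1]$, and let $B^*(\varepsilon)$ be given by* (2).

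1) *If $B\le cB^*(\varepsilon)$, then $\mathcal E(\tau,\mu,B)\ge c\varepsilon$.*
2) *If $B\ge C\big(B^*(\varepsilon)+\log\log(1/\tau)\big)$, then $\mathcal E(\tau,\mu,B)\le C\varepsilon$.*

*Moreover, $\mathcal E(\tau,\mu,B)\ge c\tau^p$ for every $B$.*

*Proof* The lower bounds follow from Theorem 3, applied in part 1 at a value $\varepsilon'\ge\varepsilon$ that attains the maximum in (2). For the upper bound there are three cases.

If $\varepsilon\ge\varepsilon^\circ$, then $\Omega(\varepsilon)=N\tau/\Delta$, and Theorem 1 applies.

If $\mu\le\varepsilon<\varepsilon^\circ$, then $\Omega(\varepsilon)=\varepsilon^{-\alpha}$, and the cold-start model applies.

Otherwise $\varepsilon<\varepsilon':=\min\{\mu,\varepsilon^\circ\}$. The value $\varepsilon'$ falls under one of the first two cases, and $N(\varepsilon')=\Omega(\varepsilon')\le B^*(\varepsilon)$. Run the corresponding model with target $\varepsilon'$ and polish its output. By Theorem 2, the MSSRE is at most $C\tau^p\le C\varepsilon$. □

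For a constant budget, the additive term can be removed except at the critical exponent. Recall that
$$\sigma_c=\frac{2p(q-1)}{pq+p+q},\qquad \theta_0=\Big(\frac12+\frac1{2p}+\alpha\Big)^{-1},$$
and note that $\sigma_c<\theta_0$.

**Theorem 5** *Let $\mu=\tau^\sigma$ with $0\le\sigma\le\infty$ and $\sigma\ne\sigma_c$, where $\sigma=\infty$ means $\mu=0$. There is $B_0=B_0(p,q,\sigma)$ such that, for every fixed $B\ge B_0$,*
$$\mathcal E(\tau,\mu,B)=\Theta\big(\tau^{\theta(\sigma)}\big)\quad\text{as }\tau\to0,$$
*where*
$$\theta(\sigma)=\begin{cases}p,&0\le\sigma<\sigma_c,\\[1mm] \dfrac{1-\sigma(q\alpha-1/2)}{1+1/(2p)-(q-1)\alpha},&\sigma_c<\sigma\le\theta_0,\\[3mm] \theta_0,&\theta_0\le\sigma\le\infty.\end{cases}\tag{17}$$
*At $\sigma_c$, the order jumps from $p$ to $2pq/(pq+p+q)<2$.*

*Proof* For $\varepsilon\le\mu$, we have $\Delta^2=\varepsilon^{2+1/p}/\mu$ and $N=(\varepsilon^{q-1}/\mu^q)^\alpha$. Whenever $\tau^{(2+\sigma)/(2+1/p)}\le\mu$, this power of $\tau$ is therefore $\varepsilon^\circ$, and
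$$N(\varepsilon^\circ)=\tau^\nu,\qquad\nu=\alpha\Big(\frac{(q-1)(2+\sigma)}{2+1/p}-q\sigma\Big).$$
The expression $\nu$ has the sign of $\sigma_c-\sigma$.

Suppose $\sigma<\sigma_c$. Then $\nu>0$, which also implies the condition just stated. By Theorem 1, the window model with target $\varepsilon^\circ$ has a bounded budget. By Theorem 2, so does its polishing. This gives the upper bound $C\tau^p$, and Theorem 3 gives the matching lower bound.

Suppose $\sigma>\sigma_c$. Then $\Omega(\varepsilon^\circ)=N(\varepsilon^\circ)\to\infty$. This follows from $\nu<0$ if $\varepsilon^\circ\le\mu$, and from $N(\varepsilon^\circ)=(\varepsilon^\circ)^{-\alpha}$ otherwise. On $[\varepsilon^\circ,1]$,
$$\Omega(\varepsilon)=\tau\,\varepsilon^{-1/\theta_0}\,r^{q\alpha-1/2}.$$
This function is continuous, equals $\tau$ at $\varepsilon=1$, and consists of at most two powers of $\varepsilon$ with negative exponents. It equals $1$ at $\varepsilon=\tau^{\theta(\sigma)}$, with $\theta(\sigma)$ as in (17). Theorem 1 at this value gives the upper bound.

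For small $\tau$, the same function equals $B/c$ at a value of $\varepsilon$ within a constant factor of $\tau^{\theta(\sigma)}$. Theorem 3 at that value gives the lower bound. The size of the jump follows by substituting $\sigma_c$ into the middle line of (17). □

## 5 Illustrative cases

This section evaluates the formulas above in the cases of most interest. Table 1 lists values given by Theorem 5.

**Table 1** Optimal orders with a sufficiently large constant budget. Rows containing $\infty$ are limits of the formulas.

| $p$ | $q$ | Critical eigenvalue | Order above it | Order just below it | Order for $\mu=0$ |
|---|---|---|---|---|---|
| 2 | 2 | $\tau^{1/2}$ | 2 | 1 | 28/29 |
| 3 | 2 | $\tau^{6/11}$ | 3 | 12/11 | 21/20 |
| 4 | 2 | $\tau^{4/7}$ | 4 | 8/7 | 56/51 |
| $\infty$ | 2 | $\tau^{2/3}$ | $\infty$ | 4/3 | 14/11 |
| 2 | 3 | $\tau^{8/11}$ | 2 | 12/11 | 20/19 |
| $\infty$ | $\infty$ | $\tau^{2}$ | $\infty$ | 2 | 2 |

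### 5.1 The second-order pattern

Take $p=q=2$, the case corresponding to the DTZD model. Order $2$ is attainable for $\sigma<1/2$. For $\sigma>1/2$, no method with a constant budget attains even order $1$. This is consistent with the $O(\tau)$ bound for static methods in [1, Theorem 6], which assumes that each sample is solved completely within one sampling gap.

Theorem 4 also gives the budget needed to recover the $O(\tau^2)$ pattern:
$$B^*(\tau^2)=\begin{cases}\tau^{-8(2\sigma-1)/35},&1/2<\sigma\le4/3,\\ \tau^{-2\sigma/7},&4/3\le\sigma\le2,\\ \tau^{-4/7},&2\le\sigma\le\infty.\end{cases}$$
The last value is the budget of the cold-start model. For singular Hessians and this accuracy, solving each extrapolated sample from scratch is therefore optimal, up to constant factors in the budget and the error.

### 5.2 Higher smoothness in time

Take $q=2$. Between two samples, the minimizer can move by about $\tau/\mu$, while the guaranteed convergence radius of Newton's method is about $\mu$. Comparing these suggests the condition $\mu\gtrsim\sqrt\tau$.

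Theorem 5 shows that this is the true threshold exponent only for $p=2$. For $p\ge3$, the window model spreads the cost of fast motion over many samples, and the threshold falls to $\tau^{2p/(3p+2)}$. With $q=2$, no additional smoothness in time lowers it past $\tau^{2/3}$.

## 6 Conclusions

For convex RTVNO under (A1)–(A3), the number of evaluations per sample needed for a prescribed MSSRE has been determined for every $\mu\in[0,1]$, up to constant factors and an additive $O(\log\log(1/\tau))$ term. With a sufficiently large constant budget, the full order $p$ survives down to an explicit critical eigenvalue and then drops discontinuously below $2$. The window model is optimal below that eigenvalue, including the case of singular Hessians.

These results count evaluations rather than arithmetic operations, and the models have not been tested numerically. The upper bounds require re-evaluation of stored samples, and the lower bound uses a dimension that grows as $\tau\to0$. The optimal order at exactly $\sigma=\sigma_c$, the corresponding rates in fixed dimension, and the nonconvex case are not settled here.

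## References

1. Jin, L., Zhang, Y.: Continuous and discrete Zhang dynamics for real-time varying nonlinear optimization. Numer. Algor. **73**, 115–140 (2016)
2. Simonetto, A., Mokhtari, A., Koppel, A., Leus, G., Ribeiro, A.: A class of prediction-correction methods for time-varying convex optimization. IEEE Trans. Signal Process. **64**, 4576–4591 (2016)
3. Bastianello, N., Carli, R., Simonetto, A.: Extrapolation-based prediction-correction methods for time-varying convex optimization. Signal Process. **210**, 109089 (2023)
4. Kamijima, T., Marumo, N., Takeda, A.: A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798 (2025)
5. Kamijima, T., Marumo, N., Takeda, A.: Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425 (2026)
6. Musavi, N., Chuy, O.J.R., Ornik, M., Hale, M.T.: Computationally constrained first-order prediction-correction approach for time-varying convex optimization. arXiv:2610.38820 (2026)
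7. Madden, L., Becker, S., Dall'Anese, E.: Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400 (2020)
8. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
9. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)
10. Kovalev, D., Gasnikov, A.: The first optimal acceleration of high-order methods in smooth convex optimization. In: Advances in Neural Information Processing Systems (2022). arXiv:2205.09647
11. Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford, A.: Optimal and adaptive Monteiro-Svaiter acceleration. In: Advances in Neural Information Processing Systems (2022)
12. Garg, A., Kothari, R., Netrapalli, P., Sherif, S.: Near-optimal lower bounds for convex optimization for all orders of smoothness. In: Advances in Neural Information Processing Systems (2021)
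13. Dorn, Y.: Optimal oracle complexity of superfast convex methods. arXiv:2612.25554 (2026)
14. Giesen, J., Müller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. In: Advances in Neural Information Processing Systems (2012)
15. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of the International Conference on Machine Learning (2012)
16. Liu, H., Grigas, P.: New methods for parametric optimization via differential equations. arXiv:2306.08812 (2023)
17. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
18. Agarwal, N., Hazan, E.: Lower bounds for higher-order convex optimization. In: Proceedings of the Conference on Learning Theory, pp. 774–792 (2018)
19. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
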